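# Short Correctness Proofs for (Weighted) Partial MaxSAT through Satisfiability Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2009, Ansótegui, Bonet and Levy proved the correctness of three algorithms that solve MaxSAT by repeated calls to a SAT solver: the Partial MaxSAT algorithm of Fu and Malik, its weighted version WPM1, and the unweighted variant PM2. We give short, self-contained proofs of the three results. The first two follow from one cost identity. The third follows from a greedy choice of one falsified clause in each core. For arbitrary cores and positive integer weights, we prove that every answer is right, and that the algorithms halt whenever the hard clauses are satisfiable. One preliminary SAT call makes them halt on all inputs.

## 1 Introduction

Many practical problems mix requirements that must be met with preferences that may be given up at a price. (Weighted) Partial MaxSAT asks for the cheapest way to meet the requirements. A successful way to solve it is to call a SAT solver repeatedly, relaxing the preferences involved in each conflict that the solver reports (see the survey [11]).

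This approach goes back to Fu and Malik [7]. Ansótegui, Bonet and Levy [2] extended it to weights with the algorithm WPM1, which Manquinho, Marques-Silva and Planes [10] also obtained. Both papers justify the extension by viewing a weight as a number of copies of a clause. The paper [2] also introduces PM2, which uses a single blocking variable per soft clause, and proves it correct through a simulation by the Fu and Malik algorithm. Later versions and proofs appear in [1,3,4].

Our contributions are (i) a proof for WPM1 by one cost identity, which includes the Fu and Malik algorithm as a special case; and (ii) a direct proof for PM2 that refers to no other algorithm. Together they give Theorems 1, 2 and 3 of [2], for every choice of cores by the SAT solver. We also make termination explicit. It holds when the hard clauses are satisfiable, and otherwise it can fail unless they are tested first. No earlier result is used in the proofs. Section 5 explains which ideas come from previous work.

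## 2 Preliminaries

A *formula* $\varphi$ consists of finitely many *hard* clauses and a finite indexed family of *soft* clauses $(C_i,w_i)$, with positive integer weights. Repetitions are allowed. As in [2], weight $w$ stands for $w$ copies, so a clause whose weight drops to zero is deleted. In *Partial MaxSAT* all weights are 1.

An assignment $I$ is *feasible* if it satisfies the hard clauses. Its cost $c_\varphi(I)$ is the total weight of the soft clauses that it falsifies. We write $\mathit{MaxSAT}(\varphi)$ for the least cost of a feasible assignment, or $\infty$ if there is none.

Cardinality constraints are added as hard clauses. We allow any encoding $\mathit{CNF}(\cdot)$, with fresh auxiliary variables, such that an assignment extends to a model of the encoding exactly when it satisfies the constraint. The auxiliary variables occur in no soft clause, so we omit them from assignments.

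The call $\mathit{SAT}(\psi)$ ignores weights. It either reports that all the clauses of $\psi$ can be satisfied, or returns an unsatisfiable subset of them, not necessarily minimal. We call the set $B$ of indices of the soft clauses in this subset the *core*. We need only the following immediate property:

$$\text{every feasible assignment of }\psi\text{ falsifies a soft clause of }\psi\text{ with index in }B. \tag{$*$}$$

**Definition 1.** *An algorithm is correct if, for every input $\varphi$ and every choice of cores,*

*(a) any answer that it returns equals $\mathit{MaxSAT}(\varphi)$, where UNSAT stands for $\infty$; and*

*(b) it halts if the hard clauses of $\varphi$ are satisfiable.*

For the algorithms as given in [2], the condition in (b) cannot be dropped. On hard clauses $x,\neg x$ and soft clause $(y,1)$, the solver may return the whole working formula at every call, and then none of the three algorithms stops. The usual remedy is to test the hard clauses first and return UNSAT if they are unsatisfiable (see, e.g., [6]). With this test, a correct algorithm halts with the right answer on every input.

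## 3 The Weighted Partial MaxSAT Algorithm

The Fu and Malik algorithm adds a fresh blocking variable to each soft clause of a core, requires exactly one of these variables to be true, and adds 1 to a counter. WPM1 (Fig. 1) does the same with $w$ units of the weight of each clause, where $w$ is the least weight in the core.

```
input: a weighted partial formula φ
ψ := φ;  cost := 0
while true do
    (st, B) := SAT(ψ)
    if st = SAT then return cost
    if B = ∅ then return UNSAT
    w := min { w_i | i ∈ B }
    for each i ∈ B do
        b_i := new variable
        replace (C_i, w_i) in ψ by (C_i, w_i − w) and (C_i ∨ b_i, w)
    add CNF(Σ_{i∈B} b_i = 1) to ψ as hard clauses
    cost := cost + w
```

**Fig. 1.** The WPM1 algorithm

**Lemma 1.** *If an iteration with core $B\neq\emptyset$ and least weight $w$ turns $\psi$ into $\psi'$, then $\mathit{MaxSAT}(\psi')=\mathit{MaxSAT}(\psi)-w$, where $\infty-w=\infty$.*

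PROOF: A feasible assignment of $\psi'$ is a pair $(I,j)$, where $I$ is any feasible assignment of $\psi$, and $j\in B$ names the one new blocking variable that is true. The two clauses that replace $(C_i,w_i)$ together cost what it did, unless $i=j$ and $I$ falsifies $C_j$, in which case they cost $w$ less. Thus

$$c_{\psi'}(I,j)=\begin{cases}c_\psi(I)-w&\text{if $I$ falsifies $C_j$,}\\ c_\psi(I)&\text{otherwise.}\end{cases}$$

By $(*)$, for every $I$ the first case occurs for some $j\in B$. Minimize over $j$, and then over $I$. ■

**Theorem 1.** *WPM1 is correct for Weighted Partial MaxSAT, in the sense of Definition 1.*

PROOF: By Lemma 1, the equality

$$\mathit{cost}+\mathit{MaxSAT}(\psi)=\mathit{MaxSAT}(\varphi)$$

holds at every call. If the solver answers SAT, then $\mathit{MaxSAT}(\psi)=0$. If it returns an empty core, then $\mathit{MaxSAT}(\psi)=\infty$ by $(*)$. Either way the answer is right. Finally, $\mathit{cost}$ grows by at least 1 per iteration and never exceeds $\mathit{MaxSAT}(\varphi)$, so the algorithm halts when this value is finite. ■

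**Corollary 1.** *The Fu and Malik algorithm is correct for Partial MaxSAT, in the sense of Definition 1.*

PROOF: It is WPM1 with all weights equal to 1. ■

## 4 The Other Partial MaxSAT Algorithm

PM2 (Fig. 2) gives each soft clause one blocking variable at the start. After $s$ cores, it allows at most $s$ of these variables to be true. It also requires each core to have at least as many true blocking variables as it contained cores when it was found, itself included.

```
input: hard clauses H and soft clauses C_1, ..., C_m
ψ := hard clauses H and soft clauses C_1 ∨ b_1, ..., C_m ∨ b_m
s := 0
while true do
    (st, B) := SAT(ψ ∪ CNF(Σ_{i=1..m} b_i ≤ s))
    if st = SAT then return s
    if B = ∅ then return UNSAT
    s := s + 1;  B_s := B
    k_s := |{ q ≤ s | B_q ⊆ B_s }|
    add CNF(Σ_{i∈B_s} b_i ≥ k_s) to ψ as hard clauses
```

**Fig. 2.** The PM2 algorithm

The cores may overlap, or even coincide. The next lemma shows that each of them nevertheless accounts for a different falsified clause.

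**Lemma 2.** *Suppose that the first $t$ calls of PM2 return cores $B_1,\dots,B_t$, and let $I$ satisfy $H$. Then there are distinct indices $i_1\in B_1,\dots,i_t\in B_t$ such that $I$ falsifies $C_{i_1},\dots,C_{i_t}$.*

PROOF: Suppose that $i_1,\dots,i_s$ have been chosen, with $0\le s<t$. Extend $I$ by making $b_{i_1},\dots,b_{i_s}$ true and all other blocking variables false.

This extension is feasible for call $s+1$. It satisfies $H$ and $\sum_i b_i\le s$. For each $r\le s$ it satisfies $\sum_{i\in B_r}b_i\ge k_r$, because each of the $k_r$ cores $B_q\subseteq B_r$ with $q\le r$ contributes its own index $i_q$.

By $(*)$, the extension falsifies $C_i\vee b_i$ for some $i\in B_{s+1}$. So $I$ falsifies $C_i$, and $i\notin\{i_1,\dots,i_s\}$ because $b_i$ is false. Take $i_{s+1}=i$. ■

**Theorem 2.** *PM2 is correct for Partial MaxSAT, in the sense of Definition 1.*

PROOF: Suppose that PM2 returns a number $s$. A model of the last call satisfies $H$, and falsifies $C_i$ only if $b_i$ is true. Hence $\mathit{MaxSAT}(\varphi)\le s$. In particular, if $H$ is unsatisfiable, the only possible answer is UNSAT.

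If $H$ is satisfiable, apply Lemma 2 to an optimal assignment. It shows that no core is empty and that at most $\mathit{MaxSAT}(\varphi)$ cores are found. So PM2 returns a number $s\le\mathit{MaxSAT}(\varphi)$, and equality follows from the previous paragraph. ■

Two variations need no further argument. First, one may count a repeated core only once in $k_s$, as the pseudo-code of [2] does. This can only weaken the constraints checked in Lemma 2.

Second, as in the versions with *covers* [3,4], one may partition $\{1,\dots,m\}$ at each call so that each of $B_1,\dots,B_s$ lies within one class. The global bound is then replaced by
$$\sum_{i\in A}b_i\le|\{r\le s\mid B_r\subseteq A\}|\qquad\text{for every class }A.$$
The extension in Lemma 2 meets these bounds with equality, and they add up to $\sum_i b_i\le s$. Both proofs therefore still apply.

## 5 Comparison with Earlier Proofs

For WPM1, the proof in [2] takes four lemmas. It treats one unweighted core, expands weights into copies, shows that the copies of a core can share their blocking variables, and then reassembles the weighted formula. The identity in our Lemma 1 replaces all four, because it holds for every feasible assignment and treats the weights directly. The move of switching on the blocking variable of a falsified core clause is already in Lemma 1 of [2].

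The closest earlier argument for WPM1 is that of [1,4], based on *MaxSAT reducibility*. This relation compares the cost of a fixed assignment with that of its best extension to the new variables, and our Lemma 1 uses the same idea. We dispense with the relation and with its rules for composing reductions and placing them in a larger formula. Relative to that work, Section 3 is a shortening rather than a new method.

For PM2, the method itself is different. The proof in [2] runs the Fu and Malik algorithm in parallel with PM2 and translates assignments between their two sets of blocking variables. It then transfers cores and satisfiability from one run to the other, and finally appeals to the correctness of the Fu and Malik algorithm. The translation needs each clause to have at most one true blocking variable, which is argued there from optimality. In our Lemma 2 the corresponding fact, that the chosen indices are distinct, comes for free: a falsified clause $C_i\vee b_i$ has $b_i$ false.

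Selecting one clause from each core also occurs in the analyses of the Fu and Malik algorithm by Bacchus and Narodytska [5] and by Narodytska and Bjørner [12], who study the cores of the input that a run implicitly finds. Katsirelos [9] gives a related analysis of other algorithms, and Ihalainen, Berg and Järvisalo [8] give a general framework for SAT-based MaxSAT solving. We are not aware of an earlier proof for PM2 by the greedy argument of Lemma 2. Our account of the arguments in [1,3,4,5,12] rests on recollection and not on a line-by-line comparison. None of the proofs above depends on it.

## References

1. Ansótegui, C., Bonet, M.L., Gabàs, J., Levy, J.: Improving SAT-based weighted MaxSAT solvers. In: CP 2012. LNCS, vol. 7514, pp. 86–101. Springer (2012)
2. Ansótegui, C., Bonet, M.L., Levy, J.: Solving (weighted) partial MaxSAT through satisfiability testing. In: SAT 2009. LNCS, vol. 5584, pp. 427–440. Springer (2009)
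3. Ansótegui, C., Bonet, M.L., Levy, J.: On solving MaxSAT through SAT. In: CCIA 2009. IOS Press (2009)
4. Ansótegui, C., Bonet, M.L., Levy, J.: SAT-based MaxSAT algorithms. Artificial Intelligence 196, 77–105 (2013)
5. Bacchus, F., Narodytska, N.: Cores in core based MaxSat algorithms: An analysis. In: SAT 2014. LNCS, vol. 8561, pp. 7–15. Springer (2014)
6. El Halaby, M.: Solving MaxSAT by successive calls to a SAT solver. arXiv:1603.03814 (2016)
7. Fu, Z., Malik, S.: On solving the partial MAX-SAT problem. In: SAT 2006. LNCS, vol. 4121, pp. 252–265. Springer (2006)
8. Ihalainen, H., Berg, J., Järvisalo, M.: Unifying SAT-based approaches to maximum satisfiability solving. J. Artif. Intell. Res. 80, 931–976 (2024)
9. Katsirelos, G.: An analysis of core-guided maximum satisfiability solvers using linear programming. In: SAT 2023. LIPIcs, vol. 271, article 12 (2023)
10. Manquinho, V., Marques-Silva, J., Planes, J.: Algorithms for weighted Boolean optimization. arXiv:0903.0843 (2009)
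11. Morgado, A., Heras, F., Liffiton, M., Planes, J., Marques-Silva, J.: Iterative and core-guided MaxSAT solving: A survey and assessment. Constraints 18, 478–534 (2013)
12. Narodytska, N., Bjørner, N.: Analysis of core-guided MaxSat using cores and correction sets. In: SAT 2022. LIPIcs, vol. 236, pp. 26:1–26:20 (2022)
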